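\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Atomic Scheduling of Regular Many-Server Processing Networks with Vanishing Total Loss in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic action decomposition makes the action set of a stochastic processing network independent of the number of servers, but the optimal policy is still a table over a very large state space. We determine conditions under which this table can be avoided. We fix a network with Poisson arrivals, linear rewards, and finite buffers from which items can be diverted, and we scale its server pools and arrival rates by $K$. We call the network regular if its fluid optimum is unique and non-oscillating, can be approached from every state, and has noise in every direction. Critical loading is allowed. For regular networks and large $K$, we prove that a polynomial value function of degree $n$, with $C\log K\le n\le K/C$, yields an atomic policy whose total long-run average reward is within $e^{-n/C}$ of the exact optimum. We also compute, in time polynomial in $\log K$, an atomic policy with total loss $K^{-1/2}(\log K)^{C}$. The constants and exponents depend on the network. The noise condition cannot be dropped: for one fixed network that meets the other conditions, approximating the optimal reward within $K^{1/2-\delta}$ is PSPACE-hard for every $\delta>0$.
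\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic processing networks (SPNs) describe hospitals, ride-hailing fleets, and other systems in which many servers are assigned to tasks under uncertainty. When assignments are made in batches, the number of schedules grows quickly with the number $K$ of servers. Dai, Wu, and Zhang \cite{DWZ} showed that a schedule can be built one assignment at a time, by a rule that sees only the current state, with no loss of optimality. Small neural networks trained to play such \emph{step-independent atomic policies} perform well in practice \cite{FGD,SDS}.

The decomposition reduces the actions but not the states. An optimal atomic policy is a table whose size is a power of $K$, with an exponent that grows with the network. It has remained open whether a policy with essentially no loss has a short description, and whether one can be found at a cost that barely depends on $K$. We study these questions with the loss measured in \emph{total} reward per time step, against the exact optimum. On this scale, the usual guarantees for critically loaded systems are $O(\sqrt K)$ for fluid policies and $o(\sqrt K)$ for diffusion policies.

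We fix a network with Poisson arrivals, linear rewards, and finite buffers from which items can be diverted at a cost. We call it \emph{regular} if three conditions on its fluid model hold. The fluid optimum is unique and has no cost-free oscillation. It can be approached from every state. Finally, it occupies every type of unit that can be present at a decision, and randomness moves the state in every direction. No slack in capacity is required. For example, every open multiclass queueing network with many-server stations, geometric service times, positive holding and diversion costs, and loads at most one is regular.

We prove three results. For a regular network, Theorem~\ref{thm:rep} shows that the loss decays exponentially in the degree of a polynomial value function, at a rate independent of $K$. Thus polylogarithmically many parameters give a total loss below any fixed negative power of $K$. Theorem~\ref{thm:alg} computes a policy with total loss $K^{-1/2}(\log K)^C$ in time polynomial in the number of digits of the instance. Theorem~\ref{thm:hard} shows that noise is responsible for this. For one fixed network that fails only the third condition, no polynomial-time algorithm estimates the optimal reward with a better exponent than the fluid model, unless $\mathrm{P}=\mathrm{PSPACE}$.

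The positive results rest on two facts. First, the exact optimal policy stays within $O(\sqrt{K\log K})$ of the fluid optimum with high probability. Second, on this window the transition law is almost a polynomial of degree $O(\log K)$, once we identify states that differ by activities used in the fluid optimum. We therefore solve the Bellman equation of the finite system, and incur no diffusion approximation error. The exponent of the running time depends on the network, and we make no claim about practical speed or about the convergence of PPO.

\subsection{Literature review}
In the Halfin--Whitt regime, diffusion control gives loss $o(\sqrt K)$ for several classes of queues \cite{Atar,ABP}. Ata and Gurvich \cite{AG} obtain a logarithmic loss for a multiclass queue. For average-reward restless bandits, the loss is exponentially small under non-degeneracy and local stability \cite{HXCW}, and similar conditions give bounded total loss for weakly coupled MDPs \cite{HZXCW}. Those conditions make the fluid bound nearly exact. Without them, the bound can be off by order $\sqrt K$ \cite{HXCW,YWY}. The closest result to ours is that of Yan, Wang, and Ying \cite{YWY}. They obtain polylogarithmic total loss for degenerate finite-horizon restless bandits with a unique fluid optimum, by localizing the optimal policy and solving a Gaussian stochastic program. We treat networks over an infinite horizon, obtain a loss that tends to zero, and bound the computation.

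Smooth transition laws have been used to simplify dynamic programs before \cite{Rust}. Zhang and Gurvich \cite{ZG} use moment matching to replace $N$ states by about $N^{1/2+\epsilon}$ states. Dai and Shi \cite{DS} use low-degree polynomial basis functions for inpatient overflow. Our fluid estimates follow the dissipativity method of model predictive control \cite{Grune,GN}. The step from a greedy schedule to a step-independent atomic policy is the idea of \cite[Theorem 2]{DWZ}.

Papadimitriou and Tsitsiklis \cite{PT} prove that queueing network control is intractable when the network is part of the input. In Theorem~\ref{thm:hard} the network is fixed, and only its scale and arrival rates vary. The proof uses games against nature \cite{Pap} and the simulation of Turing machines by piecewise linear maps \cite{SS}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the theorems and proves the first. Sections~\ref{sec:alg} and~\ref{sec:hard} prove the other two. Section~\ref{sec:app} verifies regularity in applications, and Section~\ref{sec:end} concludes. Two supporting lemmas are proved in the appendix.

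\section{Control of stochastic processing networks}\label{sec:model}
The network contains units whose types form a finite set $\cD$. A type is a \emph{left stock} (a class of idle servers), a \emph{right stock} (a class of waiting items), or a \emph{phase} of an open service. The state $s\in\mathbb N^{\cD}$ counts the units of each type. There is a finite set $\cJ$ of activities. Activity $j$ changes the state by the column $M_j$ of a matrix $M$. It removes one or two units from the stocks, at most one from each side, and adds at most one unit to a phase.

In each time step the manager chooses a schedule $a\in\mathbb N^{\cJ}$ in the polytope
\[
P(s):=\{a\ge0:\ 0\le s+Ma\le K\bar y\},
\]
where $K\bar y$ is the buffer size. The post-decision state is $y=s+Ma$. We call $z=(a,y)$ the \emph{decision}, and its reward is $r\cdot z$. Next, each unit of type $k$ is independently replaced by a copy of a random vector $Y_k\in\mathbb N^{\cD}$ with finitely many values. This covers aging, completion, routing, abandonment, and change of class. Finally, a fixed set of stocks receives independent Poisson arrivals with mean vector $\lambda^K$. If $A$ is the matrix with columns $\Ex Y_k$, the next state has mean $Ay+\lambda^K$.

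Server pools are the rows of a 0--1 matrix $E$, and $Es=Kp$ with $p>0$. Pools are conserved: $EM=0$, $EY_k=Ee_k$, and $E\lambda^K=0$. Every phase belongs to a pool. Every stock $k$ outside the pools has a \emph{diversion} activity with column $-e_k$. The integer $\bar y$ exceeds all entries of $p$, so $P(s)$ is never empty.

The model of \cite{DWZ} has this form, with idle servers classified by their last service and with phases given by service type and age. Our restrictions are Poisson arrivals, linear holding costs, and diversion in place of automatic rejection. We do not assume that the MDP is unichain.

The phase constraints in $P(s)$ are redundant, and the stock constraints are totally unimodular. This gives the following \emph{rounding property} \cite[Chapter 19]{Sch}: for integer $s$, every $a\in P(s)$ is the mean of a random integer point of $P(s)$ lying between $\lfloor a\rfloor$ and $\lceil a\rceil$. We also use Hoffman's bound, by which a polyhedron depends in a Lipschitz way on its right-hand side wherever it is nonempty.

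\subsection{Markov decision process}
All data other than $K$ and $\lambda^K$ are fixed and rational, including a vector $\lambda$ and a constant $C_\lambda$. An \emph{instance} is an integer $K$ for which the state space is nonempty, together with a rational vector $\lambda^K$ such that $|\lambda^K-K\lambda|\le C_\lambda\sqrt K$. Both are written in binary. Here $|\cdot|$ is the maximum norm. The symbols $C$ and $\kappa$ denote positive constants that depend only on the network and may change from line to line.

Let $R^*$ be the supremum of the upper long-run average reward over all policies and initial states. Let $R(\pi)$ be the lower long-run average reward of $\pi$ from the worst initial state. The \emph{loss} of $\pi$ is $R^*-R(\pi)$. It is not divided by $K$.

We use the passing-last form of atomic policies from \cite{DWZ}. A \emph{step-independent atomic policy} maps the current count vector $s$ to one activity $j$ with $s+M_j\ge0$, or to a pass. It is applied repeatedly until it passes, which is allowed when $s\le K\bar y$.

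\subsection{Regular networks}
Let $\cD_0$ be the set of types that can be present before a decision, that is, those that receive arrivals or occur in some $Y_k$. Put
\begin{gather*}
\cX:=\{x\in\mathbb R_+^{\cD_0}:Ex=p\},\qquad \cY:=\{y\in[0,\bar y]^{\cD}:Ey=p\},\qquad \cY_K:=K\cY\cap\mathbb Z^{\cD},\\
V:=\{x\in\mathbb R^{\cD_0}:Ex=0\},\qquad \Lambda:=V\cap\mathbb Z^{\cD_0},\qquad m:=\dim V.
\end{gather*}
A \emph{fluid trajectory} satisfies $a_t\ge0$, $y_t=x_t+Ma_t\in\cY$, and $x_{t+1}=Ay_t+\lambda$. The fluid linear program is
\begin{equation}\label{eq:lp}
\max\{r\cdot z:\ z=(a,y)\ge0,\ y-Ma=Ay+\lambda,\ Ey=p\}.
\end{equation}
For an optimum $z^*=(a^*,y^*)$, let $x^*:=Ay^*+\lambda$. A coordinate of $z$ is \emph{basic} if it is positive in $z^*$. The network is \emph{regular} if the following assumptions hold.

\begin{assumption}[Isolated optimum]\label{a1}
The optimum $z^*$ is unique and $y^*<\bar y$. For every complex $\omega$ with $|\omega|=1$, the equations $y-Ma=\omega Ay$ and $Ey=0$ have no nonzero complex solution supported on the basic coordinates.
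\end{assumption}

\begin{assumption}[Attainability]\label{a2}
From every $x_0\in\cX$ there is a fluid trajectory with $x_t\to x^*$.
\end{assumption}

\begin{assumption}[Noise]\label{a3}
We have $x^*_k>0$ for all $k\in\cD_0$. Moreover, $\Lambda$ is contained in the group generated by the vectors $e_k$ with $\lambda_k>0$, the differences of two possible values of $Y_k$ with $y^*_k>0$, and the basic columns of $M$.
\end{assumption}

Write $\Delta s=s-Kx^*$, $\Delta y=y-Ky^*$, and $\Delta z=z-Kz^*$. By strict complementarity, there are rational vectors $v,v'$ and $c\ge0$, with $c$ positive exactly on the nonbasic coordinates, such that $r\cdot z=v\cdot(y-Ma-Ay)+v'\cdot Ey-c\cdot z$ for all $z$. Hence
\begin{equation}\label{eq:cost}
r\cdot z_t=\bar R-c\cdot z_t+v\cdot s_t-\Ex[v\cdot s_{t+1}\mid y_t],\qquad \bar R:=v\cdot\lambda^K+Kv'\cdot p.
\end{equation}
The last two terms telescope. We can therefore minimize the average of the \emph{cost} $c\cdot z=c\cdot\Delta z\ge0$.

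\section{Polynomial atomic policies}\label{sec:main}
Our policies use a polynomial near the fluid optimum and a linear program elsewhere. Given a polynomial $W$ and a radius $\rho$, define on $K\cY$
\begin{equation}\label{eq:what}
\hat W(y):=\begin{cases}\min\{W(y),\,F(y)+C_1\sqrt K\},&|\Delta y|\le\rho,\\ F(y)+C_1\sqrt K,&|\Delta y|>\rho.\end{cases}
\end{equation}
The function $F$ is the value of a linear program of fixed size, given in Lemma~\ref{lem:fluid}. The constant $C_1$ is given in Lemma~\ref{lem:value}. A policy is \emph{greedy} if its decision minimizes $c\cdot z+\hat W(y)$.

\begin{theorem}\label{thm:rep}
Fix a regular network. There is a constant $C$ such that, for every instance with $K\ge C$ and every integer $n$ with $C\log K\le n\le K/C$, there are a polynomial $W$ of degree at most $n$ and a radius $\rho$ for which every greedy policy has loss at most $e^{-n/C}$. One such policy is a step-independent atomic policy.
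\end{theorem}

Theorem~\ref{thm:rep} bounds the size of a policy but not the time needed to find or evaluate it. The next theorem bounds both.

\begin{theorem}\label{thm:alg}
Fix a regular network. There are a constant $C$ and a deterministic algorithm, with running time polynomial in the binary length of the instance, that for $K\ge C$ computes:
\begin{enumerate}
\item[(i)] the value $R^*$ within $K^{-1/2}(\log K)^C$;
\item[(ii)] a step-independent atomic policy and a joint policy, each with loss at most $K^{-1/2}(\log K)^C$.
\end{enumerate}
Each atomic action of the first policy, and each full schedule of the second, is computable in time polynomial in the binary lengths of the instance and the state.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is a fixed network satisfying Assumptions~\ref{a1} and~\ref{a2} for which, for every $\delta>0$, approximating $R^*$ within $K^{1/2-\delta}$ is PSPACE-hard under Turing reductions. For this network, $K$ times the value of \eqref{eq:lp} approximates $R^*$ within $O(\sqrt K)$.
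\end{theorem}

\subsection{Proof of Theorem \ref{thm:rep}}
In this section and the next, the network is regular and $K$ is large. Lemma~\ref{lem:fluid} supplies fluid comparison functions, and Lemma~\ref{lem:smooth} describes the transition law. Lemma~\ref{lem:value} combines them to bound the exact relative value function. Lemmas~\ref{lem:safe} and~\ref{lem:verify} show that this function only needs to be approximated on a small window.

Let $\cC$ be the cone of vectors $z=(a,y)$ with $Ey=0$ whose nonbasic coordinates are nonnegative. A \emph{path from} $x\in V$ is a sequence $z_0,z_1,\dots\in\cC$ with $\sum_t|z_t|<\infty$, $y_0-Ma_0=x$, and $y_{t+1}-Ma_{t+1}=Ay_t$. For real $\vartheta$, define
\[
f_\vartheta(x):=\inf\Big\{\sum_t(c\cdot z_t+\vartheta|y_t|):\ (z_t)\text{ is a path from }x\Big\}.
\]

\begin{lemma}\label{lem:fluid}
There are constants $0<\eta<\eta_0$ and $\delta_0>0$, and a function $F$ on $K\cY$ given by a rational linear program of fixed size, with the following properties.
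\begin{enumerate}
\item[(i)] For $|\vartheta|\le\eta_0$, the function $f_\vartheta$ is $C$-Lipschitz and $f_\vartheta(0)=0$. If $z\in\cC$ and $y-Ma\in V$, then
\begin{equation}\label{eq:diss}
f_\vartheta(y-Ma)\le c\cdot z+\vartheta|y|+f_\vartheta(Ay).
\end{equation}
\item[(ii)] Let $g(y):=f_{-\eta}(A\Delta y)-\eta|\Delta y|$. Then $f_0(A\Delta y)-\frac{\eta_0}4|\Delta y|\le g(y)\le F(y)$. If $|\Delta y|\le\delta_0K$, then also $F(y)\le f_0(A\Delta y)+\frac{\eta_0}4|\Delta y|$.
\item[(iii)] The function $F$ is $C$-Lipschitz and $\eta|\Delta y|\le F(y)\le C|\Delta y|$. Let $\bar F(s)$ be the minimum of $c\cdot(a,s+Ma)+F(s+Ma)$ over real $a\in P(s)$. For $y\in K\cY$ and $s\in K\cX$,
\begin{equation}\label{eq:drift}
\bar F(s)\le F(y)-\tfrac\eta2|\Delta y|+C|s-Ay-K\lambda|.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fluid}.

We now relax the control problem by allowing basic activities to run backward. A \emph{relaxed decision} at $s$ is an integer pair $z=(a,y)$ with $y=s+Ma\in\cY_K$ and $a_j\ge0$ for nonbasic $j$. Thus $\Delta z\in\cC$. For $u:\cY_K\to\mathbb R$, put
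\[
\cB u(s):=\min\{c\cdot z+u(y):z\text{ is relaxed at }s\},\qquad \cT u(y):=\Ex[\cB u(s')\mid y],
\]
where $s'$ is the next state. Basic activities have zero cost, so $\cB u(s+M_j)=\cB u(s)$ for basic $j$.

This invariance lets us add noise without changing $\cT$. Take a basis of the lattice of vectors in $\Lambda$ that are integer combinations of basic columns. Add to $s'$ each basis vector, multiplied by an independent copy of $\mathrm{Bin}(2K,\frac12)-K$. Let $q_y$ be the law of the result. Then $\cT u(y)=\sum_sq_y(s)\cB u(s)$.

Under either law, write $\xi:=s'-Ay-K\lambda$. Bernstein's inequality gives $(\Ex|\xi|^n)^{1/n}\le C\sqrt{Kn}$ for $1\le n\le K$. We use a parameter $L$ with $C\log K\le L\le K/C$, where $C$ is sufficiently large. A time step is \emph{quiet} if $|\xi|\le C\sqrt{KL}$, with the constant chosen so that this fails with probability at most $e^{-L}$.

\begin{lemma}\label{lem:smooth}
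Fix $D\ge1$, and allow constants to depend on $D$. Let $\varpi$ be the uniform law on the integer points $s\in K\cX$ with $|\Delta s|\le\sqrt K$.
\begin{enumerate}
\item[(i)] If $|\Delta y|\le D\sqrt K$, then $q_y\ge\kappa\varpi$.
\item[(ii)] There is a polynomial $Q(y,s)$ of degree at most $CL$ such that $|q_y(s)-Q(y,s)|\le e^{-L}$ and $q_y(s)\le CK^{-m/2}$ for all $y\in\cY_K$ and integer $s\in K\cX$ with $|\Delta y|,|\Delta s|\le D\sqrt{KL}$. Its coefficients can be computed in time polynomial in $L$, the length of the instance, and the number of digits required.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\Lambda$ with $\mathbb Z^m$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
q_y(s)=(2\pi)^{-m}\int_{[-\pi,\pi]^m}\Ex\, e^{i\langle\theta,s'-s\rangle}\,d\theta .
\end{equation}
The variable $s'$ is a sum of independent terms. Since $y_k\ge Ky^*_k/2$, Assumption~\ref{a3} provides finitely many generators $h$ of $\mathbb Z^m$, each a difference of two values of a fixed law that occurs at least $\kappa K$ times in this sum. The characteristic function of such a law has modulus at most $\exp(-\kappa(1-\cos\langle\theta,h\rangle))$. Each coordinate of $\theta$ is an integer combination of the numbers $\langle\theta,h\rangle$. Hence the integrand has modulus at most $e^{-\kappa K|\theta|^2}$, and $q_y(s)\le CK^{-m/2}$.

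For (i), replace $\theta$ by $\theta/\sqrt K$. By dominated convergence, $K^{m/2}q_y(s)$ differs by $o(1)$, uniformly, from a fixed nondegenerate Gaussian density evaluated at $(s-\Ex s')/\sqrt K$. This argument is bounded on the support of $\varpi$, which has at least $\kappa K^{m/2}$ points.

For (ii), choose a rational $\tau\le\pi$ of order $\sqrt{L/K}$ such that restricting \eqref{eq:fourier} to $[-\tau,\tau]^m$ changes it by at most $e^{-L}/2$. Define
\[
Q(y,s):=(2\pi)^{-m}\int_{[-\tau,\tau]^m}\sum_{k<n}\frac{i^k}{k!}\,\Ex\langle\theta,s'-s\rangle^k\,d\theta .
\]
The odd terms vanish. The cumulants of $s'-s$ are affine in $(y,s)$, so $Q$ is a polynomial of degree less than $n$. Its coefficients are rational multiples of $\pi^{-m}$, obtained from the moment--cumulant recursion. For $L\le n\le K$, the Taylor remainder is at most
\[
\Ex|\langle\theta,s'-s\rangle|^n/n!\le(C\sqrt{Ln})^n/n!\le(Ce\sqrt{L/n})^n .
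\]
This is at most $e^{-L}/2$ when $n$ is a large constant multiple of $L$.
\end{proof}

Since $x^*$ is in the relative interior of $\cX$, there is an integer state within $C$ of $Kx^*$. Hoffman's bound and rounding then give $y^\circ\in\cY_K$ with $|\Delta y^\circ|\le C$.

\begin{lemma}\label{lem:value}
There are $\gamma\in[0,C\sqrt K]$ and $w:\cY_K\to\mathbb R$ with $w(y^\circ)=0$ such that, for a constant $C_1$,
\[
\cT w=w+\gamma,\qquad g-C_1\sqrt K\le w\le F+C_1\sqrt K .
\]
\end{lemma}

\begin{proof}
Rounding gives $\cB F\le\bar F+C$, and \eqref{eq:diss} gives $\cB g(s)\ge f_{-\eta}(\Delta s)$. Together with \eqref{eq:drift}, these imply
\begin{equation}\label{eq:subsuper}
\cT F(y)\le F(y)-\tfrac\eta2|\Delta y|+C\sqrt K,\qquad \cT g(y)\ge g(y)+\eta|\Delta y|-C\sqrt K .
\end{equation}
For $0<\alpha\le1/K$, let $u$ be the fixed point of the contraction $(1-\alpha)\cT$. Monotonicity and \eqref{eq:subsuper} give $0\le u\le F+C\sqrt K/\alpha$. Thus $0\le\cT u-u=\alpha u/(1-\alpha)\le C\sqrt K$.

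Let $h^+=\max(u-F)$ and $h^-=\min(u-g)$ be attained at $y^+$ and $y^-$. The functions
\[
D^+:=h^++\cB F-\cB u,\qquad D^-:=\cB u-\cB g-h^-
\]
are nonnegative. By \eqref{eq:subsuper},
\[
\sum_sq_{y^\pm}(s)D^\pm(s)\le C\sqrt K-\tfrac\eta2|\Delta y^\pm| .
\]
It follows that $|\Delta y^\pm|\le C\sqrt K$. Lemma~\ref{lem:smooth}(i) now shows that both $D^+$ and $D^-$ have $\varpi$-mean at most $C\sqrt K$. Since $F\ge g$, we have $D^++D^-\ge h^+-h^-$ everywhere. Hence $h^+-h^-\le C\sqrt K$.

We have $g+h^-\le u\le F+h^+$, and $g(y^\circ)$ and $F(y^\circ)$ are bounded by $C$. So $u-u(y^\circ)$ satisfies the stated bounds. Let $\alpha\to0$ along a subsequence on which $u-u(y^\circ)$ and $\alpha u(y^\circ)$ converge. Their limits are $w$ and $\gamma$.
\end{proof}

Put $b:=\cB w$. A relaxed decision at an integer $s\in K\cX$ is \emph{optimal} if it attains $b(s)$. It is \emph{safe} if
\[
c\cdot z+w(y)\le\bar F(s)+(C_1+2)\sqrt K .
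\]
Optimal decisions are safe, by Lemma~\ref{lem:value} and rounding. Define
\[
U:=f_0-f_{-\eta_0}\ge0,\qquad \cV(y):=U(A\Delta y)+\tfrac{\eta_0}2|\Delta y| .
\]
Then $\kappa|\Delta y|\le\cV(y)\le C|\Delta y|$. This one function is a Lyapunov function for all safe decisions.

\begin{lemma}\label{lem:safe}
Let $z=(a,y)$ be safe at $s$. Then $|\Delta z|\le C(|\Delta s|+\sqrt K)$. If $s=Ay'+K\lambda+\xi$ with $y'\in K\cY$ and $|\Delta y'|\le\delta_0K$, then
\begin{equation}\label{eq:lyap}
\cV(y)\le(1-\kappa)\cV(y')+C(\sqrt K+|\xi|).
\end{equation}
\end{lemma}

\begin{proof}
Safety, Lemma~\ref{lem:value}, and Lemma~\ref{lem:fluid}(ii)--(iii) give
\[
c\cdot z+f_0(A\Delta y)-\tfrac{\eta_0}4|\Delta y|\le f_0(A\Delta y')+\tfrac{\eta_0}4|\Delta y'|+C(\sqrt K+|\xi|).
\]
By \eqref{eq:diss},
\begin{equation}\label{eq:diss2}
c\cdot z+f_{-\eta_0}(A\Delta y)-\eta_0|\Delta y|\ge f_{-\eta_0}(A\Delta y')-C|\xi| .
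\end{equation}
Subtracting yields $\cV(y)\le\cV(y')-\frac{\eta_0}4|\Delta y'|+C(\sqrt K+|\xi|)$, which implies \eqref{eq:lyap}.

Now take $y'=Ky^*$ and $\xi=\Delta s$. Then $|\Delta y|$, and hence $c\cdot z$, is at most $C(|\Delta s|+\sqrt K)$. This bounds the nonbasic part of $a$. The basic columns of $M$ are independent by Assumption~\ref{a1}, so the equation $M(a-Ka^*)=\Delta y-\Delta s$ bounds the basic part of $a-Ka^*$.
\end{proof}

In particular, when $|\Delta s|\le\kappa K$, an optimal relaxed decision has $a\ge0$ and is feasible in the original network.

\begin{lemma}\label{lem:verify}
Let $\rho=\lceil C_2\sqrt{KL}\rceil$ for a large constant $C_2$. Suppose that $|W-w|\le\epsilon\le1$ on $\{y\in\cY_K:|\Delta y|\le\rho\}$. Suppose that in every state $s$ the decision of a policy $\pi$ satisfies
\begin{equation}\label{eq:greedy}
c\cdot z+\hat W(y)\le\min\Big\{\bar F(s)+(C_1+1)\sqrt K,\ \ \epsilon'+\min_{z'}\,[c\cdot z'+W(y')]\Big\},
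\end{equation}
where $\epsilon'\ge0$ and $z'$ ranges over the feasible integer decisions with $|\Delta y'|\le\rho/2$. Then
\[
\bar R-\gamma-2\epsilon-\epsilon'-e^{-L/3}\le R(\pi)\le R^*\le\bar R-\gamma .
\]
\end{lemma}

\begin{proof}
For any policy, let $X_t:=c\cdot z_t+w(y_t)-b(s_t)\ge0$. Since $\Ex[b(s_t)\mid y_{t-1}]=w(y_{t-1})+\gamma$, the average cost is $\gamma$ plus the average of $\Ex X_t$. By \eqref{eq:cost}, $R^*\le\bar R-\gamma$.

Now consider $\pi$. We have $\hat W\ge w-\epsilon$ on $\cY_K$, so its decisions are safe. If $|\Delta y_t|\le\rho$, then $F(y_t)\le C\rho$. Otherwise \eqref{eq:what}, \eqref{eq:greedy}, and \eqref{eq:drift} give
\[
F(y_t)\le(1-\kappa)F(y_{t-1})+C(\sqrt K+|\xi_t|).
\]
Let $T=\lceil C\log K\rceil$, and suppose that the $2T+1$ steps ending at $t$ are quiet. After the first $T$ of them, the post-decision state satisfies $|\Delta y|\le C\rho\le\delta_0K$, and it continues to do so. Applying \eqref{eq:lyap} to the next $T$ steps gives $|\Delta s_t|\le C\sqrt{KL}$, with a constant independent of $C_2$. By Lemma~\ref{lem:safe}, an optimal decision at $s_t$ is then feasible and has $|\Delta y|\le\rho/2$, provided that $C_2$ is large. So \eqref{eq:greedy} gives $X_t\le2\epsilon+\epsilon'$.

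The remaining event has probability at most $(2T+1)e^{-L}$. Safety gives $X_t\le C(K+|\xi_t|)$. By the Cauchy--Schwarz inequality, this event contributes at most $CK\sqrt T e^{-L/2}\le e^{-L/3}$ to $\Ex X_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Take $\rho$ from Lemma~\ref{lem:verify}, and let
\[
W(y):=-\gamma+\sum_{|\Delta s|\le C\rho}Q(y,s)\,b(s).
\]
The sum is over integer states, and includes all states reached in a quiet step from $|\Delta y|\le\rho$. We have $w(y)=-\gamma+\sum_sq_y(s)b(s)$ and $\sum_sq_y(s)b(s)^2\le CK^2$. Lemma~\ref{lem:smooth}(ii) therefore gives $|W-w|\le K^Ce^{-L/2}\le e^{-L/3}$ on the window. The degree of $W$ is at most $CL$. By rounding, a greedy policy satisfies \eqref{eq:greedy} with $\epsilon'=0$, so its loss is at most $3e^{-L/3}$. Take $L$ to be a small constant multiple of $n$.

For the atomic policy, let $G(s)$ be the minimum of $c\cdot z+\hat W(y)$ over integer $a\in P(s)$. This is defined for intermediate count vectors as well. Use the rule
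\begin{equation}\label{eq:rule}
\begin{aligned}
&\text{pass if } s\le K\bar y\text{ and }c\cdot(0,s)+\hat W(s)\le G(s);\\
&\text{otherwise take the first }j\text{ with }s+M_j\ge0\text{ and }c_j+G(s+M_j)\le G(s).
\end{aligned}
\end{equation}
If the rule does not pass, any activity in a minimizing schedule qualifies. Each activity removes stock, so the rule passes eventually. Summing the inequalities shows that the resulting decision has $c\cdot z+\hat W(y)\le G(s)$.
\end{proof}

\section{Polynomial value iteration algorithm}\label{sec:alg}
We now prove Theorem~\ref{thm:alg}. We restrict the Bellman operator to a window, show that value iteration converges there in polylogarithmically many steps, and carry out each step on polynomials. Take $L$ to be a large constant multiple of $\log K$. We call a term \emph{negligible} if it is at most $K^Ce^{-L/2}$, with $C$ independent of this multiple. Such terms can be made smaller than $K^{-2}$.

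Starting from the radius $\rho$ of Lemma~\ref{lem:verify}, choose the following objects in order. The numbers $\rho_1,\rho_2,\rho_3,\Gamma$ are integers between $\rho$ and $C\rho$.
\begin{itemize}
\item The set $I=\{y\in\cY_K:\cV(y)\le C\rho\}$ contains all $y\in\cY_K$ with $|\Delta y|\le\rho$. By \eqref{eq:lyap}, a quiet step from $I$ followed by an optimal decision returns to $I$.
\item A quiet step from $I$ gives $|\Delta s|\le\rho_1$.
\item For real $s\in K\cX$ with $|\Delta s|\le2\rho_1$, the set $P_0(s):=\{a\in P(s):|a-\lfloor Ka^*\rfloor|\le\rho_2\}$ is nonempty. For integer $s$ it contains the optimal schedules. This is possible by Hoffman's bound and Lemma~\ref{lem:safe}.
\item The polytope $\{y\in K\cY:|\Delta y|\le\rho_3\}$ contains $I$ and the results of all these schedules. Let $\Omega$ be its set of integer points.
\item The \emph{restart price} $\Gamma$ is a large multiple of $\rho_3$. In particular, $\Gamma>b(s)$ if $|\Delta s|\le2\rho_1$ or if $s$ is reached from $\Omega$ in a quiet step.
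\end{itemize}
Let $\cB_0u(s)$ be the minimum of $c\cdot z+u(y)$ over integer $a\in P_0(s)$. Let $\chi(s):=\min\{1,(2-|\Delta s|/\rho_1)^+\}$. For $u:\Omega\to\mathbb R$, define
\begin{equation}\label{eq:H}
\cH u(s):=\Gamma+u(y^\circ)+\chi(s)\min\{0,\cB_0u(s)-\Gamma-u(y^\circ)\},\qquad \cS u(y):=\sum_sq_y(s)\cH u(s).
\end{equation}
This is the Bellman operator of an MDP in which the manager may restart at $y^\circ$ at cost $\Gamma$, and must do so with probability $1-\chi(s)$. In particular, $\cS$ is nonexpansive in the maximum norm.

For a polynomial $W$, let $J_W(s)$ be the last term of $\cH W(s)$ in \eqref{eq:H}, with the minimum taken over \emph{real} $a\in P_0(s)$. It is defined on $Kx^*+V$ and vanishes when $|\Delta s|\ge2\rho_1$. We normalize Lebesgue measure so that $\Lambda$ has covolume one.

\begin{algorithm}[H]
\caption{Polynomial value iteration}\label{alg}
Set $W_0=0$ and $n_*=\lceil CL^{3/2}\rceil$\;
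\For{$n=0,\dots,n_*$}{
Compute the polynomial $W_{n+1}(y)=\Gamma+W_n(y^\circ)+\int Q(y,s)J_{W_n}(s)\,ds$, with coefficients rounded so that the error on $\Omega$ is at most $1/K$\;}
\Return{$W=W_{n_*}-W_{n_*}(y^\circ)$ and $\tilde\gamma=W_{n_*+1}(y^\circ)-W_{n_*}(y^\circ)$}
\end{algorithm}

\begin{lemma}\label{lem:vi}
Let $u_n=\cS^n0$. Then $|u_n-n\gamma|\le C\rho$ on $\Omega$ for $n\le n_*+1$. Moreover, $|u_{n_*}-u_{n_*}(y^\circ)-w|\le1/K$ on $I$, and $|u_{n_*+1}(y^\circ)-u_{n_*}(y^\circ)-\gamma|\le2/K$.
\end{lemma}

\begin{proof}
We omit negligible terms; only polylogarithmically many accumulate. After a quiet step from $\Omega$ we have $\cH w\ge b$, with equality if the step starts in $I$. Thus $\cS w\ge w+\gamma$ on $\Omega$, with equality on $I$. Put
\[
e_n:=u_n-w-n\gamma,\quad d_n:=\cH u_n-\cH w-n\gamma,\quad \underline e_n:=\min_\Omega e_n,\quad \bar e_n:=\max_Ie_n .
\]
Then $e_{n+1}(y)\ge\sum_sq_y(s)d_n(s)$, with equality on $I$. Also $d_n\ge\underline e_n$ everywhere, and $d_n\le\bar e_n$ after a quiet step from $I$. So $\underline e_n$ is nondecreasing and $\bar e_n$ is nonincreasing. Since $|w|\le C\rho$ on $\Omega$ and $u_{n+1}\le\Gamma+u_n(y^\circ)$, the first claim follows.

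Let $N=\lceil\rho/\sqrt K\rceil+1=O(\sqrt L)$. Run the restart MDP twice for $N$ steps. The first run starts at a minimizer of $e_{n+N}$ on $\Omega$ and acts optimally for terminal value $u_n$. The second starts at a maximizer of $e_{n+N}$ on $I$ and acts greedily for $w$. It leaves $I$ with negligible probability. Each run has expected total cost at most $N\gamma+C\rho$.

Inequality \eqref{eq:diss2} holds for every decision. It also holds for a restart, with $\Gamma$ in place of $c\cdot z$. Summing it gives $\sum_{t=1}^N\Ex|\Delta y_t|\le CN\sqrt K$ for each run. Hence there is one time $t<N$ at which both runs have $\Ex|\Delta y_t|\le C\sqrt K$. By Markov's inequality and Lemma~\ref{lem:smooth}(i), the laws $\mu^-$ and $\mu^+$ of $s_{t+1}$ in the two runs both dominate $\kappa\varpi$.

For each $j$, the value $d_j(s)$ is at least the mean of $e_j$ after a choice that is greedy for $u_j$. It is at most the mean of $e_j$ after a choice that is greedy for $w$. With $k=n+N-t-1\ge n$, iteration gives
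\begin{align*}
\underline e_{n+N}&\ge\mu^-(d_k)\ge\kappa\varpi(d_k)+(1-\kappa)\underline e_n,\\
\bar e_{n+N}&\le\mu^+(d_k)\le\kappa\varpi(d_k)+(1-\kappa)\bar e_n .
\end{align*}
So $\bar e_n-\underline e_n$ contracts by $1-\kappa$ every $N$ steps. It is at most $1/K$ at $n=n_*$. The other two claims follow because $y^\circ\in I$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $W$ have degree at most $CL$ and oscillation at most $C\rho$ on $\Omega$. Then $|\nabla^2W|\le CL^4/\rho$ on $\{y\in K\cY:|\Delta y|\le\rho_3\}$. For $y\in\Omega$,
\[
\Big|\cS W(y)-\Gamma-W(y^\circ)-\int Q(y,s)J_W(s)\,ds\Big|\le L^CK^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use Markov's polynomial inequality \cite{Wil}. On a convex body of inradius at least $\kappa\rho$ in its affine hull, a polynomial $h$ of degree $CL$ satisfies $\sup|\nabla h|\le CL^2\rho^{-1}\sup|h|$. Derivatives are taken within the hull. The bodies here are dilates of fixed polytopes, so each of their points is within $C$ of one of their integer points. Since $L^2=o(\rho)$, the supremum of $|h|$ is at most twice its maximum over integer points. It follows that
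\[
|\nabla W|\le CL^2,\quad |\nabla^2W|\le CL^4/\rho,\quad |Q|\le CK^{-m/2},\quad |\nabla_sQ|\le CL^2K^{-m/2}/\rho
\]
on the relevant bodies.

The rounding property holds for $P_0(s)$ and preserves means. By Taylor's formula, the integer and real minima over $P_0(s)$ differ by at most $CL^4/\rho$. Replacing $q_y$ by $Q$ then has a negligible effect. It remains to compare the lattice sum and the integral of $h(s):=Q(y,s)J_W(s)$.

We have $|J_W|\le C\rho$, and Hoffman's bound shows that $J_W$ is $CL^2$-Lipschitz. So $h$ is Lipschitz with constant $CL^2K^{-m/2}$. Its graph is defined by a first-order formula with a fixed number of variables and polynomials, all of degree $O(L)$. Restrict $h$ to a line. The points near which it is neither convex nor concave form a finite set, defined by another such formula. By quantifier elimination \cite{BPR}, this set has at most $L^C$ points. Between them, $h$ changes between convexity and concavity only across maximal affine pieces, and the endpoints of those pieces are bounded in number in the same way. The derivative along the line therefore has total variation at most $L^CK^{-m/2}$.

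For a compactly supported Lipschitz function of one variable, the integer sum and the integral differ by at most the total variation of the derivative. Apply this to one coordinate at a time. The other coordinates have total count or volume at most $(C\rho)^{m-1}$, so the error is at most $L^CK^{-1/2}$.
\end{proof}

The integrals are computed with the next lemma, proved in Appendix~\ref{app:vol}.

\begin{lemma}\label{lem:vol}
Fix $d$. Let $S\subseteq[0,1]^d$ be defined by a Boolean combination of integer polynomial inequalities, whose dense encoding has length $N$. The volume of $S$ can be computed within $2^{-\ell}$ in time polynomial in $N$ and $\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Each coefficient in Algorithm~\ref{alg} is the integral of a polynomial times $J_{W_n}$, and so is a difference of two volumes in dimension $m+1$. Quantifier elimination takes polynomial time when the number of variables is fixed \cite{BPR}. Lemma~\ref{lem:vol} then applies after rescaling.

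By induction, Lemmas~\ref{lem:vi} and~\ref{lem:step} and nonexpansiveness give $|W_n-u_n|\le nL^CK^{-1/2}\le1$ on $\Omega$. In particular $|J_{W_n}|\le C\rho$, so the rounded coefficients have a bit length bounded by one polynomial throughout. The algorithm thus runs in polynomial time. Its output satisfies $|W-w|\le L^CK^{-1/2}$ on $I$ and $|\tilde\gamma-\gamma|\le L^CK^{-1/2}$.

It remains to satisfy \eqref{eq:greedy} without solving an integer program. Let $\epsilon'=CL^4/\rho$. Define $W^\uparrow(y)$ to be $F(y)+(C_1+1)\sqrt K$, replaced by $W(y)+\epsilon'$ when $|\Delta y|\le\rho/2$ and this is smaller. With $z=(a,y)$ and $y=s+Ma$, put
\[
\Phi(s):=\min_{a\in P(s)}[c\cdot z+W^\uparrow(y)],\qquad \Psi(s):=\min_{a\in P(s)\cap\{0,1\}^{\cJ}}[c\cdot z+\hat W(y)].
\]
The first minimum is over real $a$, and an empty minimum is $+\infty$. By the Hessian bound on $W$ and the Lipschitz bound on $F$, every real $a\in P(s)$ has a feasible rounding $z'$ with $c\cdot z'+\hat W(y')\le c\cdot z+W^\uparrow(y)$. Also $\Phi(s)$ is at most the right side of \eqref{eq:greedy}.

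The joint policy finds a minimizer for $\Phi(s)$ and takes the best of its at most $2^{|\cJ|}$ feasible roundings. The atomic policy applies \eqref{eq:rule} with $G:=\min\{\Phi,\Psi\}$. This rule always has a move. If $G(s)=\Psi(s)$, follow a minimizer for $\Psi(s)$. If $\Phi(s)<\Psi(s)$, a minimizer for $\Phi(s)$ has some $a_j\ge1$, since otherwise its rounding would give $\Psi(s)\le\Phi(s)$. For this $j$ we have $c_j+\Phi(s+M_j)\le\Phi(s)$.

Both policies therefore satisfy \eqref{eq:greedy}. Evaluating them requires only semialgebraic minimizations and comparisons in a fixed number of variables, which take polynomial time \cite{BPR}. Lemma~\ref{lem:verify} bounds their loss and shows that $\bar R-\tilde\gamma$ is the required estimate of $R^*$.
\end{proof}

\section{Hardness without the noise assumption}\label{sec:hard}
We prove Theorem~\ref{thm:hard} by reduction from the truth of a quantified Boolean formula $\varphi$ with $n$ variables. Stocks that are empty in the fluid optimum will store the configuration of a machine. The servers will face a stopping problem driven by this machine. It suffices to treat rational $\delta\le1/4$. Let $u_0:=K^{(1-\delta)/2}$, where $K$ is a power of two for which $u_0$ is an integer.

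\paragraph{A stopping game.}
A \emph{label} at level $i$ is a constant in $\{-1,0,1\}$, or the truth value of $\varphi$ or of $\neg\varphi$ after the first $i$ variables are fixed. For bits $x,x'$,
\[
x\wedge x'=(x+x'-1)^+,\qquad x\vee x'=x+((1-x)+x'-1)^+ .
\]
So every label at a level $i<n$ has the form $l_1+(l_2+l_3-1)^+$, where $l_1,l_2,l_3$ are labels at level $i+1$. For a constant, take $l_2=l_3=0$.

A machine holds the description of a label and flips a fair coin. On heads, it moves to one of $l_1,0,0,0$, chosen uniformly. On tails, it first lets the player exit with payoff zero, and then moves to one of $l_2,l_3,-1,0$, chosen uniformly. At level $n$ it evaluates the label and pays that amount. By induction, the game has value $8^{-n}$ if $\varphi$ is true and zero otherwise.

One fixed probabilistic Turing machine runs this game on input $\varphi$. We pad it so that payment always occurs at step $T=\mathrm{poly}(|\varphi|)\ge n$, and so that it ignores its coin at steps that offer a choice. Its control state determines which of four \emph{permits} are on offer:
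\begin{itemize}
\item At step $0$, it offers \emph{start} and \emph{exit}.
\item At steps $1,\dots,T-1$, it offers \emph{continue}, and also \emph{exit} when the game allows it.
\item At step $T$, it offers \emph{win}, \emph{exit}, or nothing, for the payoffs $1$, $0$, and $-1$ respectively. Afterwards it offers nothing.
\end{itemize}

\paragraph{A circuit.}
We use the encoding of Siegelmann and Sontag \cite{SS}. A configuration is a point of a cube of fixed dimension, consisting of indicators of the control state and base-four encodings of the tape. One machine step, with the coin as an input, is a fixed composition of rational affine maps and the map $t\mapsto t^+$. The initial configuration is affine in one rational number $\mathrm{code}(\varphi)\in[0,1]$ with $O(|\varphi|)$ digits.

Store the configuration as $x=u\cdot(1,\text{configuration})$, and use the first coordinate $u$ in place of the constant $1$. The step map becomes positively homogeneous. It reads its coin as $\min\{u,\zeta_1\}$ from a signal $\zeta_1$. Define, coordinatewise,
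\[
\Theta(x;\zeta_1,\zeta_2,\zeta_3,\zeta_4):=(\mathrm{step}(x,\zeta_1)-\zeta_2)^++\min\{\mathrm{init}(\zeta_3,\zeta_4)^+,\zeta_2\}.
\]
Suppose that $u\le u_0$, that $\zeta_1,\zeta_2\in\{0\}\cup[u_0,\infty)$, and that $(\zeta_3,\zeta_4)=u_0(1,\mathrm{code}(\varphi))$. Then $\Theta$ performs one step if $\zeta_2=0$, and otherwise restarts the machine at amplitude $u_0$.

The map $\Theta$ is computed by a fixed circuit with $\ell$ layers, whose first layer holds the inputs. Each later gate outputs $(h^+-h^-)^+$, where $h^+$ and $h^-$ are nonnegative rational combinations of the previous layer.

\paragraph{The network.}
Each gate has a left stock for $h^+$, a right stock for $h^-$, and a free activity that removes one unit from both. An unmatched unit costs $1$. An unmatched right unit leaves. An unmatched left unit moves to each stock of the next layer with probability $\theta$ times the corresponding weight, and otherwise leaves. Here $\theta>0$ is a small constant. In the same way, the last layer feeds the gates for $x$ in the first layer and four right stocks of permits.

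Both stocks of the gates for $\zeta_1$ and $\zeta_2$ have arrival rate $K$. The left stocks of the gates for $\zeta_3$ and $\zeta_4$ have rates $u_0$ and $u_0\,\mathrm{code}(\varphi)$. A right stock of \emph{tickets} has rate $u_0/\theta$ in one instance and rate $0$ in a second instance. Unused tickets and permits leave after one time step. An unused win permit costs $1$, and every diversion costs $2$.

There is one pool of $K$ servers, with left stocks \emph{home}, \emph{ready}, and \emph{playing}, and we set $\bar y=2$.
\begin{itemize}
\item A server at home can serve a ticket. One step later it is ready with probability $\theta$, and otherwise at home.
\item A ready server can serve a start permit, and a playing server can serve a continue permit. These services have $\ell$ phases. Each phase is passed with probability $\theta$, and a failure sends the server home. After the last phase the server is playing.
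\item A playing server can serve an exit or win permit, and is at home one step later.
\item Unassigned servers go home. An unassigned playing server costs $1$.
\end{itemize}
There are no other costs or rewards.

In the fluid model, only the two gates for $\zeta_1,\zeta_2$ have arrivals. The only solution of \eqref{eq:lp} with zero cost matches these arrivals and keeps all servers at home. On its support, $Ey=0$ forces $y=0$, and then $Ma=0$ forces $a=0$. So Assumption~\ref{a1} holds. Diverting all units outside the pool proves Assumption~\ref{a2}. Matching the two large pairs of streams and diverting the rest shows that $-C\sqrt K\le R^*\le0$.

\paragraph{The gates run autonomously.}
Every unit present after a decision leaves or goes home with probability at least $1-C\theta$. Call two states neighbors if they differ by one unit outside the pool, or by the type of one server. A decision in one state can be copied in a neighbor by cancelling at most one activity and making the diversions that this forces. The cost changes by at most $C$, and the post-decision states differ in at most three units.

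Let $\Lambda_k$ be the largest difference of the optimal $k$-step costs of two neighbors. Coupling the transitions gives $\Lambda_{k+1}\le C+C\theta\Lambda_k$. For small $\theta$, one post-decision unit therefore changes the future cost by at most $1/4$. Hence, for every horizon, it is optimal to match as many pairs as possible at each gate and to divert gate units only when the buffer requires it. We may restrict to such policies without changing $R^*$. The gate costs and permit arrivals then have the same law in both instances, whatever the servers do.

\paragraph{Comparison with the ideal circuit.}
Define an ideal system on the same probability space. It replaces random routing and the two small circuit inputs by their means, and has no buffer limit. For $i=1,2$, it sets $\zeta_i$ to zero if the right arrivals exceed the left arrivals. If the left arrivals are larger, it sets $\zeta_i$ to the maximum of the excess and $u_0$. A tie gives $0$ or $u_0$ by a fair coin, which we may reveal to the manager.

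A difference of two independent Poisson$(K)$ variables has point masses at most $C/\sqrt K$. So the ideal signals differ from the true ones by at most $Cu_0^2/\sqrt K$ in mean. In the long run the unmatched gate counts have mean $O(\sqrt K)$, so routing adds a mean error $O(K^{1/4})$. The small inputs and the buffer limit add no more than this order. Matching is $1$-Lipschitz in the $\ell^1$ norm, and mean routing contracts this norm by the factor $C\theta$. The long-run mean error in the permit counts is thus at most
\begin{equation}\label{eq:err}
C(K^{1/4}+u_0^2/\sqrt K)\le CK^{1/2-\delta}.
\end{equation}

Along each residue class of time modulo $\ell$, the ideal system follows $x\mapsto\theta^\ell\Theta(x;\zeta)$. It runs the machine with fair coins and restarts it with probability $1/2$ per step. At machine step $k$, it supplies $u_0\theta^{\ell(k+1)}$ of each permit on offer. A server that can use exactly the offered permits plays the stopping game. A restart lets it exit with payoff zero, and all nonzero payoffs occur at step $T$. The expected value of starting at step $0$ is therefore $(\theta^\ell/2)^T8^{-n}$ if $\varphi$ is true. If $\varphi$ is false, it is zero, even given the current signals. All values in this game lie in $[-1,1]$.

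Let $D$ be the optimal reward with tickets minus the optimal reward without them. Up to the error \eqref{eq:err}, $D$ is the optimal long-run rate of wins minus unassigned playing servers.

Suppose that $\varphi$ is false. Sum the Bellman inequalities of the game over all servers. A server can violate its inequality only by using a permit that the ideal system does not offer, and each such use gains at most $2$. By \eqref{eq:err}, $D\le CK^{1/2-\delta}$.

Suppose that $\varphi$ is true. Serve the tickets, start up to $\lfloor u_0\theta^\ell\rfloor$ servers at each step $0$, and let them play optimally as far as permits allow. Given the signals, the number of playing servers is dominated by a binomial variable whose mean is at most the ideal amplitude. So the mean shortage of ready servers and permits is at most $C\sqrt{u_0}$ plus the error \eqref{eq:err}. Each missing unit loses at most $2$. Hence $D\ge2^{-CT}u_0-CK^{1/2-\delta}$.

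Since $u_0=K^{\delta/2}K^{1/2-\delta}$, the two cases are separated by more than $4K^{1/2-\delta}$ when $\log K$ is a large multiple of $T/\delta$. Both instances then have length polynomial in $|\varphi|$, and two approximations of $R^*$ decide $\varphi$. This proves Theorem~\ref{thm:hard}. \hfill$\square$

\section{Applications}\label{sec:app}
We check regularity in three time-homogeneous models. In each, $\bar y$ is large, and service times are geometric with completion probabilities in $(0,1)$. The switch model of \cite{DWZ} is outside our setting because its number of classes grows with $K$.

\subsection{Hospital Inpatient Overflow Assignment}
Patients of class $i$ arrive at rate $\lambda_i>0$, wait at a positive cost, and can be diverted or admitted to compatible units \cite{DS,SDS}. An occupied bed in unit $k$ is vacated with probability $\mu_k$. \emph{The network is regular if \eqref{eq:lp} has a unique optimum that uses every unit.} This includes the case in which each unit is critically loaded by its own class and all overflow and diversion costs are positive.

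Queues are nonbasic, since they are costly and cancel from the constraints of \eqref{eq:lp}. The equations in Assumption~\ref{a1} say that the activities of each class sum to zero, and that the admissions to unit $k$ equal $(1-\omega(1-\mu_k))n_k$, where $n_k$ is the occupancy coordinate. Rescaling each $n_k$ and the corresponding idle coordinate gives a solution for $\omega=1$. Its real and imaginary parts are two-sided feasible directions at $z^*$, so they vanish by uniqueness.

For Assumption~\ref{a2}, divert all patients until the occupancies are below their optimal values, and then use $a^*$ forever. For Assumption~\ref{a3}, all pre-decision counts are positive, and arrivals and discharges generate $\Lambda$.

\subsection{Multiclass Queueing Networks}
Each class $i$ is served by one many-server station, with completion probability $\mu_i$. Jobs are routed by a matrix $\Pi$ of spectral radius less than one, and every class has positive throughput. Holding and diversion costs are positive, and there are no other rewards. \emph{The network is regular if every station has nominal load at most one.}

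The only solution of \eqref{eq:lp} with zero cost is given by the traffic equations. The equations in Assumption~\ref{a1} give $a_i=(1-\omega(1-\mu_i))n_i$ and $a_i=\omega\sum_k\Pi_{ki}\mu_kn_k$. Thus $|a_i|\le\sum_k\Pi_{ki}|a_k|$, so $a=0$ and $y=0$.

For Assumption~\ref{a2}, divert all jobs until $n\le n^*$, and then start every job at once. The occupancies stay below $n^*$ and converge to it. For Assumption~\ref{a3}, all pre-decision counts are positive. A completion difference plus the corresponding start column equals $e_{i'}-e_i$ whenever $\Pi_{ii'}>0$. With the arrivals, these generate all queue directions, and the start columns generate the rest of $\Lambda$.

\subsection{Ride-Hailing}
Vehicles travel, full or empty, on the routes of a strongly connected graph. Each route has one phase, and unserved requests are lost. \emph{If Assumption~\ref{a1} holds and the optimum uses every route, the network is regular.}

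For Assumption~\ref{a2}, send empty vehicles along the routes in the optimal proportions. The fleet distribution then follows an irreducible aperiodic Markov chain whose stationary vector is the vehicle part of $x^*$. For Assumption~\ref{a3}, all pre-decision counts are positive, and requests, departures, and completions generate $\Lambda$.

Assumption~\ref{a1} holds, for example, for a critically sized fleet whose unique optimum serves all requests, leaves no vehicle idle, and repositions along a forest. The request equations eliminate the full trips, and the empty trips are then eliminated leaf by leaf.

\section{Concluding remarks}\label{sec:end}
For a fixed regular network, an atomic policy with vanishing total loss can be described, computed, and evaluated at a cost polylogarithmic in the number of servers. Without the noise assumption, even a polynomial improvement on the fluid estimate of the optimal reward can be PSPACE-hard. Our positive results do not cover networks with several fluid optima, or with service phases that are present at decisions but unused by the fluid optimum. We also leave open whether the accuracy of Theorem~\ref{thm:rep} can be reached in polylogarithmic time, and whether policy gradient methods find policies of comparable quality.

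\appendix
\section{Proof of Lemma \ref{lem:fluid}}\label{app:fluid}
\emph{Recovery.} We first show that every $x\in\cX$ has a fluid trajectory with
\begin{equation}\label{eq:recover}
\sum_t|z_t-z^*|\le C|x-x^*| .
\end{equation}
By Assumption~\ref{a3}, a small ball around $x^*$ in $x^*+V$ lies in $\cX$. This ball is a polytope. By Assumption~\ref{a2}, all its vertices can be steered into the ball of half the radius in a common number of steps. Mixtures of fluid trajectories are fluid trajectories. Mixing these with each other and with the constant trajectory halves $|x-x^*|$ from any $x$ in the ball, using decisions within $C|x-x^*|$ of $z^*$. Iteration gives \eqref{eq:recover} in the ball.

From any other $x$, one decision of size at most $C(1+|x|)$ reaches the polytope $\cY$. The same vertex argument then reaches the ball in a bounded number of steps. This proves \eqref{eq:recover}. Subtracting $z^*$ and rescaling shows that every $x\in V$ has a path with $\sum_t|z_t|\le C|x|$.

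\emph{Part (i).} Given a path from $x$, let $Z(\omega)=\sum_tz_t\omega^t$. Let $z_{\mathrm N}$ denote the nonbasic part of $z$, and put $\mathcal L(\omega)z:=(y-Ma-\omega Ay,\,Ey,\,z_{\mathrm N})$. Then $\mathcal L(\omega)Z(\omega)=(x,0,Z_{\mathrm N}(\omega))$. By Assumption~\ref{a1}, $\mathcal L(\omega)$ is injective on the unit circle. Its left inverse $(\mathcal L^*\mathcal L)^{-1}\mathcal L^*$ is smooth there, and so has absolutely summable Fourier coefficients. Since $|z_{\mathrm N}|\le C\,c\cdot z$ on $\cC$, we obtain
\[
\sum_t|z_t|\le C_0\Big(|x|+\sum_tc\cdot z_t\Big).
\]
Set $\eta_0=1/(2C_0)$. For $|\vartheta|\le\eta_0$, the objective defining $f_\vartheta(x)$ is at least $\eta_0\sum_t|z_t|-|x|$. So $f_\vartheta(0)=0$, and the infimum can be restricted to paths with $\sum_t|z_t|\le C|x|$. Consequently
\begin{equation}\label{eq:feta}
|f_\vartheta(x)-f_0(x)|\le C|\vartheta||x| .
\end{equation}
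Adding a recovery path from $x'-x$ to a path from $x$ proves the Lipschitz bound. Prepending $z$ to a path proves \eqref{eq:diss}.

\emph{Parts (ii) and (iii).} We work on $\cY$, write $\Delta=y-y^*$, and rescale at the end. For rational $\eta\in(0,\eta_0)$ and $H\le\infty$, let
\[
F_H(y):=\inf\Big\{\sum_{t=1}^Hc\cdot z_t+\eta\sum_{t=0}^H|y_t-y^*|\Big\},
\]
over fluid trajectories with $y_0=y$. By \eqref{eq:recover}, $\eta|\Delta|\le F_H\le F_\infty\le C|\Delta|$.

A trajectory of finite cost, minus $z^*$, is a path, because the basic columns of $M$ are independent. Conversely, $z^*$ plus a small path is a trajectory. Hence $F_\infty(y)\ge\eta|\Delta|+f_\eta(A\Delta)$, with equality when $|\Delta|\le\delta_0$.

An optimal $H$-step trajectory has a time $t$ with $\eta|y_t-y^*|\le F_H(y)/H$. Switching to recovery at that time gives $F_\infty(y)\le F_H(y)+C|\Delta|/(\eta H)$. Fix $H$ so that the last term is at most $\eta|\Delta|/2$, and define $F(Ky):=KF_H(y)$. Part (ii) follows from \eqref{eq:feta} when $\eta$ is small.

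The Bellman equation for $F_\infty$ gives
\[
\bar F(K(Ay+\lambda))/K\le F_\infty(y)-\eta|\Delta|\le F_H(y)-\tfrac\eta2|\Delta| .
\]
Both $F$ and $\bar F$ are values of linear programs with fixed matrices, so they are $C$-Lipschitz on their domains. This proves (iii). \hfill$\square$

\section{Proof of Lemma \ref{lem:vol}}\label{app:vol}
Lairez, Mezzarobba, and Safey El Din \cite{LMS} compute the volume of a fixed set in time nearly linear in $\ell$. We also need polynomial dependence on the set. We use cylindrical decomposition \cite{BPR} and continue the cells holomorphically, an idea developed by Binyamini and Novikov \cite{BN}. In this appendix, constants depend only on $d$.

\emph{Projection.} Let $p_d$ be $x_d(x_d-1)$ times the product of the nonzero polynomials defining $S$. Given $p_k(x',x_k)$, let $r_k$ be the primitive squarefree part, in $x_k$, of the resultant $\mathrm{Res}_t(p_k(x',t),p_k(x',2x_k-t))$. For $k\ge2$, let $p_{k-1}$ be the product of $x_{k-1}(x_{k-1}-1)$, the leading coefficients of $p_k$ and $r_k$, and the discriminant of $r_k$. These polynomials are nonzero and are computed in time $N^C$.

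Where $p_{k-1}(x')\ne0$, the roots of $r_k(x',\cdot)$ are simple. They are the midpoints of all pairs of roots of $p_k(x',\cdot)$, equal pairs included. Call them \emph{nodes}. For real $x'$, the nodes include $0$, $1$, and the real part of every root of $p_k(x',\cdot)$.

\emph{Continuation.} Let $v_k(x_1,\dots,x_k)$ be the volume of the slice of $S$ above this point. Fix a real $x'$ with $p_{k-1}(x')\ne0$; there is no condition when $k=1$. Let $t_0\in(0,1)$ have distance $\varrho>0$ from the complex roots of $p_k(x',\cdot)$. We claim that $v_k(x',\cdot)$ extends holomorphically to the disc $|t-t_0|<\varrho/N^C$, with modulus at most $2^d$.

Start with the curve $\gamma(t)=(x',t)$ on the disc of radius $\varrho$, and add one coordinate at a time. Suppose that $\gamma$ has $j$ coordinates, is real for real $t$, and satisfies $p_j(\gamma)\ne0$ on a disc. The nodes of the next level are then distinct holomorphic functions on that disc, and those that are roots of $p_{j+1}$ remain so.

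Let $h$ be the difference of two nodes. It has no zeros. It is constant or takes each value at most $N^C$ times, by B\'ezout's theorem applied to the boundedly many equations that define the nodes used so far. So the image of $\log h$ contains no disc of radius larger than $\pi N^C$. Bloch's theorem then bounds $|h'/h|$ on the half disc by $N^C$ divided by the radius. After shrinking the disc by a factor $N^C$, every such difference satisfies $|h(t)/h(t_0)-1|\le1/4$.

Choose consecutive real nodes $\nu<\nu'$ in $[0,1]$ and a number $u\in(0,1)$. Set $\gamma_{j+1}=\nu+u(\nu'-\nu)$. At $t_0$, no root $\zeta$ of $p_{j+1}$ has real part strictly between $\nu$ and $\nu'$. By symmetry, suppose that $\mathrm{Re}\,\zeta\le\nu$. Then the two terms of
\[
\gamma_{j+1}-\zeta=u(\nu'-\nu)+(\nu-\zeta)
\]
make an angle of at most $\pi/2$ at $t_0$. Each changes by at most a quarter of its modulus, so their sum never vanishes. Thus $p_{j+1}(\gamma)\ne0$ on the smaller disc, and the induction continues.

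For real $t$, the choices of intervals and of the numbers $u$ parametrize the open cells of a cylindrical decomposition of the slice. Membership in $S$ is constant on each cell, and does not depend on $t$, because $p_d\ne0$ there. The volume of a cell is the integral over $u$ of the product of the differences $\nu'-\nu$. This product is holomorphic in $t$, and its modulus is at most $(5/4)^d$ times its value at $t_0$. Summing over cells proves the claim.

\emph{Quadrature.} To compute $v_{k-1}(x')=\int_0^1v_k(x',t)\,dt$, approximate the roots of $p_k(x',\cdot)$ and discard intervals of total length $2^{-\ell-2}$ around their real parts. Cover the rest by $N^C\ell$ geometrically graded rational intervals, so that on each the integrand extends to a concentric disc of radius four times its length. Interpolation at $O(\ell)$ equally spaced points then has error at most $2^{-\ell-2}$. The quadrature weights are at most $2^{O(\ell)}$, so the values of $v_k$ are needed to $O(\ell)$ digits.

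All evaluation points are rational, have polynomial length, and satisfy $p_k\ne0$. We compute the values recursively. The recursion has fixed depth and ends at $v_d$, the indicator of $S$. \hfill$\square$

\end{document}
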